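# ON SHORTEST DESCRIPTIONS OF CHAIN GRAPH MODELS BY CONDITIONAL INDEPENDENCE STATEMENTS

Claude

*Autonomous unpublished manuscript*

For strictly positive distributions, the Markov property of a *chain graph* (CG) follows from one independency statement per node. Studený and Bouckaert asked for a shortest list that serves the same purpose when positivity, and with it the intersection axiom, is given up.

Assume that each connectivity component is independent of its nondescendants given its parents. We determine exactly which further lists of statements on ancestral sets then imply the Markov property. The answer is a graphical *covering criterion*, the same for semigraphoids, discrete distributions and database relations. It gives the least length of a list exactly for connected undirected graphs, and for every CG with an additive error of at most the number of components.

This length can be exponential. For certain planar graphs with $n$ nodes and maximum degree three, $O(\log n)$ statements suffice with positivity and at least $2^{n/4}$ are needed without it. Finally, the exact least number of statements that define a CG-model among all discrete distributions is shown to be uncomputable.

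*Key words and phrases.* Chain graph, conditional independence, semigraphoid, input list, minimal separator, completeness, undecidability.

## 1. Introduction

A graph stands for a long list of independency statements, and it is an old problem to find a short sublist that implies the rest. For a directed acyclic graph (DAG), the causal input list does so by the semigraphoid rules alone [15]. For an undirected graph (UG), the local or pairwise statements suffice when the distribution is strictly positive [11]. Matúš [10] found the UGs for which positivity is unnecessary.

CGs, with the Markov property studied by Frydenberg [3], include both cases. Studený and Bouckaert [14] gave an input list, with one item per node, whose graphoid closure is the CG-model. Its use rests on the intersection axiom, which can fail under functional dependence and in relational databases. They noted that without this axiom one item per node need not be enough. In Section 7.3 of [14] they asked for a list of minimal cardinality whose *semigraphoid* closure is the model of a given CG.

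The closest earlier work concerns statements that involve all the variables. Implication between such statements is decided by relations with two rows [12] and is axiomatized by the semigraphoid rules [4]. For a connected UG our criterion reduces to that theory. Minimal separators were used to generate such statements in [7]. Kashimura and Takemura [5] described CG-models by imsets built from triangulations, and Kenig [6] showed that inference by intersection does not tolerate small errors. In a general CG the statements involve different sets of variables. The implication problem for such statements is undecidable [8, 9], and one statement can serve several components at once.

Section 2 fixes notation. Section 3 introduces the covering criterion and proves it sufficient, given one standard statement per component. Section 4 proves it necessary by means of linear codes. Section 5 gives an explicit list and exponential lower bounds, which extend to descriptions by marginal entropies. The Appendix (Section 6) contains the reduction behind the uncomputability result, and the Conclusions (Section 7) collect the theorems. The semigraphoid minimum is obtained exactly when the standard statements are trivial. In general it is obtained only up to their number.

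## 2. Preliminaries

CONVENTION 1. Juxtaposition denotes union, and a singleton is identified with its element. Distributions have finite domains and need not be positive. Entropy $H$ is measured in bits.

### 2.1. Independency models

Let $N$ be a set of $n$ variables. A *triplet* $\langle X,Y|Z\rangle$ consists of disjoint subsets of $N$, and $XYZ$ is its *support*. It is *trivial* if $X$ or $Y$ is empty. A *semigraphoid* is a set of triplets that contains the trivial ones, is symmetric in $X$ and $Y$, and satisfies
$$\langle X,YW|Z\rangle\iff \langle X,W|Z\rangle\ \ \&\ \ \langle X,Y|WZ\rangle .$$
The two forward implications are *decomposition* and *weak union*, and the backward one is *contraction*. We write $\mathrm{sg}(L)$ for the semigraphoid generated by $L$.

The *information* of a triplet under a distribution is $I(X;Y|Z)$. The distribution *satisfies* the triplet if this is zero. By the chain rule, the information of a derived triplet is at most the sum of the informations at the leaves of its derivation tree.

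A database relation satisfies a triplet if the corresponding embedded multivalued dependency holds. These triplets also form a semigraphoid [11]. When the relation is a vector space over $\mathbb F_2$, it satisfies the same triplets as the uniform distribution on it.

### 2.2. Graphical concepts

Let $G$ be a CG over $N$, with the terminology of [14]. A *component* always means a connectivity component of $G$. For a component $K$, put $\mathrm{cl}(K)=K\cup\mathrm{pa}(K)$ and $\mathrm{nd}(K)=N\setminus\mathrm{ds}(K)$. The sets $\mathrm{an}(K)$ and $\mathrm{ds}(K)$ of ancestors and descendants include $K$.

The *family graph* $F_K$ is the UG over $\mathrm{cl}(K)$ whose edges are the lines in $K$, the arrows into $K$, and all pairs of parents of $K$. The moral graph of an ancestral set is the union of the family graphs of its components.

In a UG, the *parts* of a set $W$ are the maximal connected subsets of $W$. A *cut* is a nontrivial triplet whose support is the whole node set and which has no edge between $X$ and $Y$. A triplet *divides* $W$ if $W\subset XY$ and $W$ meets both $X$ and $Y$.

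An *ancestral triplet* is a cut of the moral graph of an ancestral set. Let $M(G)$ be the set of triplets represented in $G$ by the moralization criterion. It is a semigraphoid and is induced by a distribution [14, Lemma 3.1 and Theorem 7.2]. A distribution is *Markovian* if it satisfies $M(G)$.

Every nontrivial member of $M(G)$ follows by decomposition from an ancestral triplet. Indeed, in the moral graph of $\mathrm{an}(XYZ)$ with $Z$ deleted, enlarge $X$ to all nodes reachable from it and $Y$ to all others.

OBSERVATION 2.1. *Let $\langle X,Y|Z\rangle$ be a cut of $F_K$. One side, say $Y$, contains no parent of $K$, and $Z$ meets $K$. Adding $\mathrm{an}(K)\setminus\mathrm{cl}(K)$ to $X$ gives an ancestral triplet.*

PROOF. The parents are pairwise adjacent, which gives the first claim. If $Z$ missed $K$, then $Y=K$, and $X$ would consist of parents, each adjacent to $Y$. Finally, within $\mathrm{cl}(K)$ the added nodes are adjacent only to parents. □

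The *component statement* of $K$ is
$$\langle K,\ \mathrm{nd}(K)\setminus\mathrm{pa}(K)\mid \mathrm{pa}(K)\rangle\in M(G).$$
Let $\Lambda$ be the list of nontrivial component statements, and put $\lambda(G)=|\Lambda|$. For a connected UG, $\lambda(G)=0$.

Let $\mu_s(G)$ be the least length of a list $L$ with $\mathrm{sg}(L)=M(G)$. A list $L\subset M(G)$ *defines* the model if every distribution satisfying it is Markovian. Let $\mu_p(G)$ be the least length of such a list. Clearly $\mu_p\le\mu_s$. Both minima are attained by lists of ancestral triplets.

## 3. Covering criterion

### 3.1. Concept of covering

A *broken set* of a component $K$ is a set $T\subset\mathrm{cl}(K)$ with at least two parts in $F_K$. It necessarily meets $K$. Its *shadow* $\mathrm{sh}(T)$ is the smallest set $D\supset T$ with the following properties:

- (S1) if $v\in\mathrm{an}(K)\setminus\mathrm{cl}(K)$ is adjacent to a node of $D$ in the moral graph of $\mathrm{an}(K)$, then $v\in D$;
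- (S2) if $v\notin\mathrm{an}(K)$ has a parent or a neighbour in $D$, then $v\in D$.

Thus $\mathrm{sh}(T)\cap\mathrm{cl}(K)=T$. A component outside $\mathrm{an}(K)$ lies in the shadow if it has a parent there, and otherwise misses the shadow.

An ancestral triplet $\langle X,Y|Z\rangle$ *covers* $T$ if it divides $T$ and $Z\cap\mathrm{sh}(T)=\varnothing$. A list is *covering* if every broken set of every component is covered by one of its members. Let $\tau(G)$ be the least length of a covering list.

EXAMPLE 3.1. Let $G$ be $a\to b\to c-d\to e$. The only broken set is $bd$, and its shadow is $abde$. The triplet $\langle ab,d|c\rangle$ covers it. The triplet $\langle b,d|ac\rangle$ divides it but does not cover it. If $a,b,d,e$ are copies of one fair bit and $c$ is constant, then the second triplet and $\Lambda$ hold, while the first triplet fails.

### 3.2. Sufficiency of the criterion

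The first lemma belongs to the theory of [4, 12]. We include a proof that counts the leaves.

LEMMA 3.1. *Let $F$ be a UG over $V$, and let $L$ be a list of triplets with support $V$. Suppose that every set with at least two parts is divided by a member of $L$. Then every cut $\langle A,B|R\rangle$ of $F$ has a derivation from $L$ with at most $2(|AB|-1)$ nontrivial leaves.*

PROOF. Use induction on $|AB|$. Weak union, applied to a member of $L$ that divides $AB$, gives a nontrivial triplet $\langle X,Y|R\rangle$ with $XY=AB$. Write $A_X=A\cap X$, and similarly for the other intersections. The triplets $\langle A_X,B_X|RY\rangle$ and $\langle A_Y,B_Y|RX\rangle$ are trivial or are smaller cuts.

Contracting the first with $\langle A_X,Y|R\rangle$ gives $\langle A_X,B_XY|R\rangle$, and hence $\langle A_X,B|R\rangle$. Symmetrically we get $\langle A_Y,B_YX|R\rangle$, and hence $\langle A_Y,B|RA_X\rangle$. One more contraction gives the cut. The number of leaves is at most $2+2(|X|-1)+2(|Y|-1)$. □

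The *traces* of an ancestral triplet are obtained by intersecting its three sets with $\mathrm{cl}(K)$, for each component $K$ in its support. Each trace is trivial or is a cut of $F_K$.

LEMMA 3.2. *An ancestral triplet is derivable from its traces and $\Lambda$. Each trace is used at most once and each component statement at most twice.*

PROOF. Use induction on the support $A$. Choose a component $K\subset A$ with no child in $A$. By symmetry, assume $\mathrm{pa}(K)\subset XZ$. Let the subscripts $1$ and $0$ denote the portions of a set inside and outside $K$. By induction, $\langle X_0,Y_0|Z_0\rangle$ is available.

The component statement of $K$ gives $\langle Y_0,X_1Z_1|X_0Z_0\rangle$. Contraction yields $\langle Y_0,XZ_1|Z_0\rangle$, and hence $\langle Y_0,X|Z\rangle$.

It also gives $\langle Y_1,A\setminus\mathrm{cl}(K)\mid\mathrm{cl}(K)\setminus Y_1\rangle$. Contracting with the trace on $\mathrm{cl}(K)$ and applying weak union yields $\langle Y_1,X|Y_0Z\rangle$. A final contraction gives $\langle X,Y|Z\rangle$. □

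LEMMA 3.3. *If $L$ is a covering list of ancestral triplets, then $\mathrm{sg}(L\cup\Lambda)=M(G)$.*

PROOF. Put $M=\mathrm{sg}(L\cup\Lambda)\subset M(G)$. By Lemma 3.2 it suffices to show that $M$ contains the cuts of every $F_K$. We use induction along a chain of components.

Fix $K$, put $V=\mathrm{an}(K)$, and let $F$ be the moral graph of $V$. By the induction hypothesis and Lemma 3.2, $M$ contains every ancestral triplet with support $V\setminus K$. Let $W\subset V$ have at least two parts in $F$. By Lemma 3.1 and Observation 2.1, it suffices to find a member of $M$ with support $V$ that divides $W$.

*Case 1: some part $Q$ of $W$ misses $\mathrm{cl}(K)$.* Let $S$ be the set of nodes outside $Q$ that are adjacent to $Q$ in $F$. It misses both $K$ and $W$. We know that $\langle Q,V\setminus KQS\mid S\rangle\in M$, and the component statement of $K$ gives $\langle Q,K\mid V\setminus KQ\rangle$. Contraction yields $\langle Q,V\setminus QS\mid S\rangle$, which divides $W$.

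*Case 2: every part of $W$ meets $\mathrm{cl}(K)$.* Then $T=W\cap\mathrm{cl}(K)$ is broken, and $W\subset D=\mathrm{sh}(T)$ by (S1). Let $\langle X,Y|Z\rangle\in L$ cover $T$. Its support $A$ contains $V$. Put
$$X'=X\cap D\cap V,\qquad Y'=Y\cap D\cap V,\qquad R=V\setminus D,\qquad E=A\setminus VD .$$
Since $Z$ misses $D$, weak union and decomposition give $\langle X',Y'|RE\rangle\in M$.

The set $E$ is a union of components whose parents all lie in $RE$. Take these components in chain order. For such a component $J$, with $E_J$ the union of the earlier ones, its component statement gives $\langle X',J|RE_J\rangle$. Repeated contraction yields $\langle X',E|R\rangle$. Hence $\langle X',Y'|R\rangle\in M$. This triplet has support $V$ and divides $W$. □

## 4. Completeness of the covering criterion

### 4.1. Construction of a distribution

We build a distribution in which each node of a chosen component $K$ determines the whole configuration up to at most one bit. That bit is visible exactly on a prescribed set $D$.

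Let $T\subset\mathrm{cl}(K)$ meet $K$. Let $D$ be $T$ itself or, if $T$ is broken, its shadow. We give each node $v\in D$ a *bit* $\beta_v$ and each component $J$ a *record* $\pi_J$. The value of a node $v\in J$ is $\pi_J$, together with $\beta_v$ if $v\in D$. The components are processed in chain order.

1. The record $\pi_J$ lists the records of all components containing a parent of $J$. It also lists the sums $\beta_p+\beta_q \pmod 2$ for $p,q\in D\cap\mathrm{pa}(J)$.
2. For $J\ne K$, the *pieces* are the parts of $D\cap\mathrm{cl}(J)$ in $F_J$. For $J=K$, the only piece is $T$.
3. If a piece contains parents of $J$, one of them is fixed, and the nodes of the piece that lie in $J$ copy its bit. The nodes of any other piece share a fresh fair coin.

Call the resulting distribution $P_{K,D}$. All values are linear functions of the coins, so it is uniform on a vector space.

LEMMA 4.1. *The distribution $P_{K,D}$ has the following properties.*

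*(a) It satisfies $\Lambda$ and all cuts of $F_J$ for $J\neq K$.*

*(b) Every node outside $D$ is a function of $\pi_K$. Each bit is fair given $\pi_K$, and together with $\pi_K$ it determines all nodes.*

*(c) A cut of $F_K$ has information $1$ if it divides $T$, and $0$ otherwise.*

PROOF. (a) The values in $J$ are functions of the values of its parents and of its fresh coins. These coins are independent of $\mathrm{nd}(J)$, so $\Lambda$ holds.

Let $\langle X,Y|Z\rangle$ be a cut of $F_J$ with no parent in $Y$. As $Z$ meets $J$, it determines $\pi_J$. It therefore determines all bits in every piece that it meets. A piece that meets $Y$ and misses $Z$ lies inside $Y$, so its bit is a coin occurring nowhere else in $\mathrm{cl}(J)$. Thus $Y$ is a function of $Z$ and of coins independent of $XZ$.

(b) We show that every sum $\beta_u+\beta_v$ is a function of $\pi_K$. For two nodes in one piece of $J$, the sum is determined by $\pi_J$. Moreover $\pi_K$ includes $\pi_J$ whenever $J\subset\mathrm{an}(K)$. This settles pairs in $T$. Every edge used in (S1) is an edge of some $F_J$ with $J\subset \mathrm{an}(K)$ and $J\ne K$, so its ends lie in one piece. This settles $D\cap\mathrm{an}(K)$. Every bit added by (S2) is a copy of an earlier bit, which settles the rest.

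All records consist of such sums, so they are functions of $\pi_K$. Complementing all coins complements all bits and preserves $\pi_K$. Claim (b) follows.

(c) By Observation 2.1, $Z$ determines $\pi_K$. If $Z$ meets $T$, it determines everything. Otherwise conditioning on $Z$ is the same as conditioning on $\pi_K$. One fair bit then remains, and a side of the cut determines it if that side meets $T$ and is constant if not. □

### 4.2. Completeness result

LEMMA 4.2. *Let $T$ be a broken set of $K$. Then $P_{K,\mathrm{sh}(T)}$ is not Markovian, but it satisfies $\Lambda$ and every ancestral triplet that does not cover $T$.*

PROOF. For a part $Q$ of $T$, the cut $\langle Q,T\setminus Q\mid\mathrm{cl}(K)\setminus T\rangle$ is represented in $G$ by Observation 2.1. It fails by Lemma 4.1(c).

Suppose that an ancestral triplet $\langle X,Y|Z\rangle$ fails. By Lemma 3.2 one of its traces fails. By Lemma 4.1(a) and (c), this is the trace on $\mathrm{cl}(K)$, and it divides $T$. In particular $Z$ meets $K$. If $Z$ also met $\mathrm{sh}(T)$, it would determine all nodes and the triplet would hold. So the triplet covers $T$. □

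The following consequence extends the criterion of [10] for the local Markov property.

CONSEQUENCE 4.1. *The input list of [14], together with $\Lambda$, defines the model if and only if no component $K$ has a broken set consisting of two lines of $K$, or of one line of $K$ and one parent.*

PROOF. The item for a node $u$ has the form $\langle u,\cdot\,|\,\mathrm{bd}(u)\rangle$, and its support contains no child of $u$. It therefore covers a broken set $T$ of $K$ exactly when $u\in K$ and $\{u\}$ is a part of $T$. The two configurations have no such part. Conversely, a broken set with no such part contains one of them. Apply Lemmas 3.3 and 4.2. □

## 5. Length of the lists

### 5.1. Separator list

A part of $\mathrm{cl}(K)\setminus S$ in $F_K$ is *full* if every node of $S$ is adjacent to it. Let $f(K,S)$ be the number of full parts. If $f(K,S)\ge2$, then $S$ is a *minimal separator* of $F_K$. Let $s(G)$ be the number of such pairs $(K,S)$, and put
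$$\sigma(G)=\sum_{(K,S)}\lceil\log_2 f(K,S)\rceil .$$

For each pair, number the full parts from $0$ to $f(K,S)-1$. For each binary digit, form the cut $\langle X,Y|S\rangle$ of $F_K$ in which $Y$ is the union of the full parts whose number has that digit equal to $1$. These $\sigma(G)$ cuts form the *separator list*. It can be generated in polynomial time per item [1].

LEMMA 5.1. *One has $\tau(G)\le\sigma(G)$. Every represented triplet has a derivation from the separator list and $\Lambda$ with at most $2n^2$ nontrivial leaves.*

PROOF. Let $T$ be broken, and choose $u,v$ in different parts of $T$. Take an inclusion-minimal $S\subset\mathrm{cl}(K)\setminus T$ that separates them in $F_K$. Then $u$ and $v$ lie in different full parts, so one of the cuts for $(K,S)$ divides $T$. Its extension from Observation 2.1 covers $T$, because $S$ misses $\mathrm{sh}(T)$.

For the second claim, apply Lemma 3.1 to each $F_K$ and then Lemma 3.2. This uses at most $\sum_K2|\mathrm{cl}(K)|\le2n^2$ leaves. □

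Say that a set $Z$ *exposes* $(K,S)$ if it contains $S$ and misses at least two full parts. One of these two parts contains no parent. It is then a connectivity component of the subgraph of $G$ induced by $N\setminus Z$, and it determines $K$ and $S$. Hence *a set exposes at most $n$ pairs*.

LEMMA 5.2. *One has $\sigma(G)\le n\,\tau(G)$. If $G$ is a connected UG in which every minimal separator leaves exactly two parts, then $\tau(G)=s(G)$.*

PROOF. The union of two full parts for $(K,S)$ is broken. A triplet $\langle X,Y|Z\rangle$ covering it puts them on opposite sides. So $S\subset Z$, and $Z$ exposes $(K,S)$.

Fix a covering list and consider its members whose third set exposes $(K,S)$. For each full part, record in which of these members it lies inside $X$. Different full parts get different records, so there are at least $\lceil\log_2f(K,S)\rceil$ such members. Summation gives the first claim. Under the second hypothesis $\sigma=s$, and $Z$ exposes $S$ only if $Z=S$. □

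EXAMPLE 5.1. For the undirected cycle on $n\ge4$ nodes, Lemma 5.2 gives $\tau=n(n-3)/2$.

EXAMPLE 5.2. Join two paths $a_1-\dots-a_k$ and $d_1-\dots-d_k$ by rungs $a_i-b_i-c_i-d_i$. This planar UG has $n=4k$ nodes and degree at most three. Let $S$ contain exactly one of $b_i,c_i$ for each $i$. It leaves two parts, both full, so a cut dividing $N\setminus S$ has $Z=S$. Hence $\tau\ge2^{n/4}$.

Now form a random cut. Put each node in $X$ independently with probability $1/4$, let $Z$ be the set of remaining nodes adjacent to $X$, and let $Y$ be the rest. A given nonadjacent pair is divided with probability at least $\frac14(\frac34)^4>\frac1{13}$. By the union bound, some list of at most $\lceil26\ln n\rceil$ cuts divides every such pair. It implies the pairwise Markov property by weak union. For strictly positive distributions it therefore implies the global one [11].

### 5.2. Descriptions by entropies

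Numerical information about a few marginals does not avoid the lower bound. The proof uses the inclusion–exclusion that underlies the I-measure of [16].

LEMMA 5.3. *There is a Markovian distribution $P_0$ with the following property. For every family $\mathcal A$ of fewer than $s(G)/n$ subsets of $N$, some non-Markovian distribution has the same entropies as $P_0$ on all members of $\mathcal A$.*

PROOF. The *product* of distributions over $N$ gives each node the tuple of its values in independent samples from the factors. Entropies and informations add under products.

If $T\subset\mathrm{cl}(K)$ is connected in $F_K$ and meets $K$, then no cut divides it. So $P_{K,T}$ is Markovian by Lemmas 4.1 and 3.2. Let $P_0$ be the product of all these distributions.

Choose a pair $(K,S)$ exposed by no member of $\mathcal A$, and let $T$ be the union of two of its full parts. The set $TR$ is connected for every nonempty $R\subset S$. Remove from $P_0$ the factors $P_{K,TR}$ with $|R|$ odd, and insert one additional factor $P_{K,TR}$ for each $R\subset S$ with $|R|$ even. The result has the factor $P_{K,T}$, so it is not Markovian.

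The entropy of a set $A$ changes by $\sum_{R\subset S}(-1)^{|R|}H_R(A)$, where $H_R$ refers to $P_{K,TR}$. By Observation 2.1, $S$ meets $K$. Hence any quantity depending only on $R\setminus K$ contributes zero to this sum.

If $A$ misses $\mathrm{ds}(K)$, then $H_R(A)$ is such a quantity. Otherwise $A$ determines $\pi_K$, and Lemma 4.1(b) gives
$$H_R(A)=H_R(\pi_K)+1-\mathbf 1[A\cap TR=\varnothing].$$
Here $H_R(\pi_K)$ depends only on $R\setminus K$. So the sum vanishes unless $A\cap T=\varnothing$ and $S\subset A$, in which case $A$ exposes $(K,S)$. □

## 6. Appendix

### 6.1. Outline of the reduction

Call a list over a set $V$ *total* if every distribution satisfying it makes the variables of $V$ mutually independent. We first show that totality is undecidable. Then we turn any list into a CG $G$ and an integer $r$ such that the list is total exactly when $\mu_p(G)\le r$.

### 6.2. Total lists

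A matroid with ground set $E$ and rank function $\rho$ is *entropic* if there are finitely valued random variables $W_e$ and a constant $\kappa>0$ with $H(W_S)=\kappa\rho(S)$ for all $S\subset E$. Kühne and Yashfe [8] proved that no algorithm decides whether a matroid is entropic. The matroids in their reduction are connected and have rank three.

LEMMA 6.1. *No algorithm decides whether a list is total.*

PROOF. Take a connected matroid of rank three. Replace each element $e$ by three parallel copies $e_1,e_2,e_3$, and let $V$ be the new ground set. Let $L$ consist of all triplets with $\rho(XZ)+\rho(YZ)=\rho(XYZ)+\rho(Z)$. If the matroid is entropic, copying the variables $W_e$ shows that $L$ is not total.

Conversely, let a distribution satisfy $L$. We use the double Markovity argument [2]. Let $W_e$ be the conditional distribution of $V\setminus e_1e_2$ given $e_1e_2$, regarded as a random variable. The list contains $\langle e_1,V\setminus e_1e_2|e_2\rangle$ and $\langle e_2,V\setminus e_1e_2|e_1\rangle$. So $W_e$ is almost surely a function of $e_1$, and also of $e_2$. By $\langle e_1,e_2|e_3\rangle$ it is a function of $e_3$ too.

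By definition, $e_1e_2$ is independent of $V\setminus e_1e_2$ given $W_e$. Together with $\langle e_1,e_2|V\setminus e_1e_2\rangle$, this makes each of $e_1,e_2$ independent of all other variables given $W_e$. Write $W_v=W_e$ for a copy $v$ of $e$. For a set $A$ of first and second copies, the chain rule gives
$$H(A)=H(W_A)+\sum_{v\in A}H(v|W_v).$$
Thus $I(X;Y|Z)=I(W_X;W_Y|W_Z)$ for triplets of such copies.

Let $e\notin S\subset E$, and let $S_1$ be the set of first copies of $S$. If $S$ spans $e$, then $\langle e_1,e_2|S_1\rangle\in L$, so $H(W_e|W_S)=0$. Otherwise $\langle e_1,S_1|\varnothing\rangle\in L$, so $H(W_e|W_S)=H(W_e)$. Hence $H(W_S)$ is the sum of $H(W_e)$ over any basis of $S$.

Applied to a circuit, this shows that $H(W_e)$ is constant on it. The matroid is connected, so $H(W_S)=\kappa\rho(S)$ for some $\kappa\ge0$. If the matroid is not entropic, then $\kappa=0$. Each first or second copy is then independent of all other variables. Contraction with $\langle e_3,V\setminus e_1e_3|e_1\rangle$ gives the same for third copies. So $L$ is total. □

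### 6.3. Construction of the graph

Let $L$ consist of nontrivial triplets $\langle X_i,Y_i|Z_i\rangle$ over $V$, for $1\le i\le k$ with $k\geq1$. Form a new set $U$ from

- a node $x_v$ for each $v\in V$, and
- for each $i$, two pairs $A_i=\{a_i,a_i'\}$ and $B_i=\{b_i,b_i'\}$ and two nodes $t_i,t_i'$.

For $v\in V$ put
$$R_v=\bigcup_{i:\,v\in X_iZ_i}B_i\ \cup\bigcup_{i:\,v\in Y_i}A_i .$$
Join all pairs in $U$ by lines, except those between $A_i$ and $B_i$ and those between $x_v$ and $R_v$. Then $U$ is a component.

The other components are singletons: the nodes of $V$ and new nodes $e_i,e_i',c_i,d_i$. With $W_i=(U\setminus A_iB_i)\,Z_ie_ie_i'$, their parents are
$$\mathrm{pa}(v)=U\setminus R_v,\qquad \mathrm{pa}(e_i)=U\setminus B_it_i,\qquad \mathrm{pa}(e_i')=U\setminus A_it_i',$$
$$\mathrm{pa}(c_i)=W_ia_i,\qquad \mathrm{pa}(d_i)=W_ib_i .$$

Let $\mathcal T$ be the family of maximal broken subsets of $U$, and put $r=|\mathcal T|+4k$. We need three facts about $T\in\mathcal T$.

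- No $R_v$ meets both $A_i$ and $B_i$, so $U$ has no three pairwise nonadjacent nodes. Hence $T$ has exactly two parts, and both are complete.
- By maximality, every node of $U\setminus T$ is adjacent to both parts.
- $T$ contains some node $x_v$. Otherwise $T\subset A_iB_i$ for some $i$, and $x_v$ could be added for any $v\in X_i$.

The $x$-nodes are pairwise adjacent. Let $T_1$ be the part of $T$ containing its $x$-nodes, and $T_2$ the other part.

LEMMA 6.2. *If $L$ is total, then $\mu_p(G)\le r$.*

PROOF. Consider the following $r$ triplets:

1. $\langle T_1\cup\{v:R_v=T_2\},\ T_2\mid U\setminus T\rangle$ for $T\in\mathcal T$;
2. the component statements of all $e_i$ and $e_i'$;
3. $\langle c_id_i,\ N\setminus c_id_iW_ia_ib_i\mid W_ia_ib_i\rangle$ for each $i$;
4. $\langle c_iA_iX_i,\ d_iB_iY_i\mid W_i\rangle$ for each $i$.

Each has an ancestral support, and no family graph in that support has an edge between its sides. So all are represented. Let a distribution satisfy them.

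The items 1, restricted to $U$, divide every broken subset of $U$. By Lemma 3.1 all cuts of $F_U$ hold. If $R_v\ne\varnothing$, a member of $\mathcal T$ containing $x_vR_v$ has $T_2=R_v$. So $\langle v,R_v|\mathrm{pa}(v)\rangle$ holds.

Item 4 gives $\langle X_i,Y_i|UZ_ie_ie_i'\rangle$, and the items 2 give $\langle e_ie_i',V|U\rangle$. Hence $\langle X_i,Y_i|UZ_i\rangle$ holds. Every conditional distribution of $V$ given $U$ therefore satisfies $L$ and is a product distribution. By contraction,
$$\langle v,\ R_v(V\setminus v)\mid\mathrm{pa}(v)\rangle. \tag{6.1}$$

Item 4 also gives $\langle c_i,d_ib_i|W_ia_i\rangle$. Together with item 3, this yields the component statement of $c_i$. The same argument applies to $d_i$.

Now enlarge the second set of (6.1) one node at a time. First add the nodes $e_j,e_j'$, and then those $c_j,d_j$ that are not children of $v$. The parents of each added node lie in the current support and do not include $v$. So each step follows by contraction from the component statement of the added node. This yields the component statement of $v$.

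Thus $\Lambda$ holds. Family graphs of singletons have no cuts, so the distribution is Markovian by Lemma 3.2. □

LEMMA 6.3. *If $\mu_p(G)\le r$, then $L$ is total.*

PROOF. Let $L'$ be a list of at most $r$ ancestral triplets that defines the model. Every support contains $U$. The *free set* of a triplet $\langle X,Y|Z\rangle$ is $U\setminus Z$. The triplet *opposes* two nodes if one lies in $X$ and the other in $Y$.

Consider the distribution in which the nodes of a set $D$ share one fair bit and all others are constant. It violates exactly those triplets in which $D$ misses $Z$ and meets both sides. Therefore $L'$ divides every $T\in\mathcal T$, and it opposes every pair that some represented triplet opposes. This forces three kinds of members.

(α) For each $T\in\mathcal T$, some member has free set $T$. This set contains an $x$-node and no $t$-node.

(β) Some member opposes $e_i$ and $t_i$. Every other $t$-node is adjacent to both, so $t_i$ is the only $t$-node in its free set. The same holds for $e_i'$ and $t_i'$. This gives $2k$ further members.

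(γ) For each $i$, the node $c_i$ must be opposed to each of $a_i',b_i,b_i'$, and $d_i$ to each of $b_i',a_i,a_i'$. A member opposing one of these six pairs has $e_i$ and $e_i'$ in its support. In its moral graph every node of $U\setminus A_iB_i$ is adjacent to all of $A_iB_i$, either by a line or through a common child $e_i$ or $e_i'$. Such a node is also a parent of $c_i$ and $d_i$. So the free set is a nonempty subset of $A_iB_i$. One member cannot oppose all six pairs. If it opposes $a_i'$ to both $c_i$ and $d_i$, it cannot oppose $c_i$ to the parent $b_i$ of $d_i$. This gives at least two further members for each $i$.

We have found $r$ distinct members. So there are no others, and exactly two of kind (γ) belong to each $i$.

We claim that each member, restricted to $V$, is trivial or follows from $L$. In kinds (α) and (β), the free set contains a common parent of all nodes of $V$. The restriction is then trivial.

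Call a member of kind (γ) *tied* if it has a node of $A_i$ and a node of $B_i$ on the same side. Each $v\in V$ is a child of one of these two nodes, so the restriction is again trivial.

Call it *special* if it opposes $c_i$ to $d_i$ and opposes a node of $A_i$ to a node of $B_i$. Say the node of $A_i$ lies in $X$. The common parents $Z_i$ of $c_i$ and $d_i$ lie in $Z$. No node of $V\setminus X_iY_iZ_i$ is in the support, since it would be a common child of two opposed nodes. Also $X_i$ misses $Y$, and $Y_i$ misses $X$. So the restriction follows from $\langle X_i,Y_i|Z_i\rangle$ by decomposition and weak union.

It remains to see that the two members $\varphi,\psi$ belonging to $i$ are tied or special. Let $\varphi$ oppose $c_i$ and $b_i$. As $b_i$ is adjacent to $d_i$ and to $b_i'$, it is $\psi$ that opposes $d_i$ and $b_i'$. Likewise, a member opposing $d_i$ and $a_i$ cannot oppose $c_i$ and $a_i'$. There are two cases.

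- If $\varphi$ opposes $d_i$ and $a_i$, then it is special, because $a_i\to c_i$ and $b_i\to d_i$. Moreover $\psi$ opposes $c_i$ and $a_i'$. So $\psi$ is tied if $a_i',b_i'$ are on the same side, and special otherwise.
- If $\psi$ opposes $d_i$ and $a_i$, then it is tied by $a_i$ and $b_i'$. Moreover $\varphi$ opposes $c_i$ and $a_i'$, so it is tied by $a_i'$ and $b_i$.

This proves the claim. Now take any distribution over $V$ that satisfies $L$, and make all other nodes constant. It satisfies $L'$ and is therefore Markovian. Since $\langle v,V\setminus v|U\rangle\in M(G)$ for each $v$, the variables of $V$ are mutually independent. □

## 7. Conclusions

### 7.1. Main results

THEOREM 7.1 (covering criterion). *Let $G$ be a CG and $L$ a list of ancestral triplets. The following are equivalent:*

*(i) $L$ is covering;*

*(ii) $\mathrm{sg}(L\cup\Lambda)=M(G)$;*

*(iii) every discrete distribution satisfying $L\cup\Lambda$ is Markovian;*

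*(iv) every database relation satisfying $L\cup\Lambda$ satisfies $M(G)$;*

*(v) there is a constant $C$ such that, under every strictly positive discrete distribution, the information of each represented triplet is at most $C$ times the total information of $L\cup\Lambda$.*

PROOF. Lemma 3.3 gives (i) ⇒ (ii). The facts in Subsection 2.1 show that (ii) implies (iii), (iv) and (v). If (i) fails, the distribution of Lemma 4.2 refutes (iii), and its support, a vector space, refutes (iv). Mixing that distribution with a vanishing share of the uniform one refutes (v), by continuity of entropy. □

THEOREM 7.2 (shortest lists). *For every CG with $n$ nodes,*
$$\frac{\sigma(G)}n\ \le\ \tau(G)\ \le\ \mu_p(G)\ \le\ \mu_s(G)\ \le\ \tau(G)+\lambda(G)\ \le\ \sigma(G)+\lambda(G).$$
*If $\lambda(G)=0$, in particular for a connected UG, then $\mu_p=\mu_s=\tau$, and the shortest covering lists attain this value.*

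*Moreover, a deterministic procedure that decides the Markov property for all discrete distributions by querying marginal entropies, even adaptively, needs at least $s(G)/n$ queries in the worst case. A fixed set of at most $4(\sigma(G)+\lambda(G))$ queries suffices.*

PROOF. A list of ancestral triplets that defines the model is covering by Lemma 4.2, so $\tau\le\mu_p$. The other inequalities follow from Lemmas 3.3, 5.1 and 5.2. For the lower bound on queries, run the procedure on $P_0$ and apply Lemma 5.3 to the sets it queries. For the upper bound, evaluate the separator list and $\Lambda$. □

THEOREM 7.3 (uncomputability). *No algorithm computes $\mu_p(G)$ from $G$. This holds even for CGs in which all components but one are singletons.*

PROOF. The graph and the number $r$ of Subsection 6.3 are computable from $L$. Apply Lemmas 6.1, 6.2 and 6.3. □

### 7.2. Discussion

The intersection axiom can shorten the description of a model doubly exponentially, as Example 5.2 shows. The long lists matter even for positive distributions, once statements are known only approximately. By Theorem 7.1(v), a list that misses a broken set gives no linear error bound for the other represented statements. On the other hand, if every member of the separator list and of $\Lambda$ has information at most $\delta$, then Lemma 5.1 bounds every represented information by $2n^2\delta$.

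The lower bounds apply to other languages too. A structural imset describes its model by the vanishing of one linear combination of marginal entropies [13]. By Lemma 5.3, every such imset for $M(G)$ has at least $s(G)/n$ nonzero coefficients. Thus no choice of standard imset for UGs can have polynomially many terms. Likewise, a DAG-model is defined by at most $n$ statements, so the model of Example 5.2 cannot be defined by imposing fewer than $2^{n/4}/n$ DAGs over $N$ simultaneously.

The number $\mu_s$ is computable by exhaustive search. Theorem 7.3 therefore implies that $\mu_p(G)<\mu_s(G)$ for some CG. So the component statements cannot be dropped from the equivalence of (ii) and (iii) in Theorem 7.1, and no single formula gives both minima for all CGs.

### 7.3. Open questions

For a DAG one has $\tau=0$, and Theorem 7.2 says no more than the causal input list does. The reduction in Section 6 uses one large undirected component, and we do not know whether $\mu_p$ is computable for DAGs. We also do not know the exact complexity of $\mu_s$, or whether a graphical quantity approximates it with an error much smaller than $\lambda(G)$. Finally, our lists use only the variables of the graph. It would be useful to know whether auxiliary variables allow descriptions of polynomial length.

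## REFERENCES

[1] Berry, A., Bordat, J.-P. and Cogis, O. Generating all the minimal separators of a graph. *Int. J. Found. Comput. Sci.* **11** (2000) 397–403.

[2] Csiszár, I. and Körner, J. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press 2011.

[3] Frydenberg, M. The chain graph Markov property. *Scand. J. Statist.* **17** (1990) 333–353.

[4] Geiger, D. and Pearl, J. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* **21** (1993) 2001–2021.

[5] Kashimura, T. and Takemura, A. Standard imsets for undirected and chain graphical models. arXiv:1102.2927.

[6] Kenig, B. Approximate implication for probabilistic graphical models. *J. Artificial Intelligence Res.* **82** (2025).

[7] Kenig, B., Mundra, P., Prasaad, G., Salimi, B. and Suciu, D. Mining approximate acyclic schemes from relations. *Proceedings of ACM SIGMOD* 2020.

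[8] Kühne, L. and Yashfe, G. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[9] Li, C. T. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* **69** (2023) 3493–3510.

[10] Matúš, F. On equivalence of Markov properties over undirected graphs. *J. Appl. Probab.* **29** (1992) 745–749.

[11] Pearl, J. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann 1988.

[12] Sagiv, Y., Delobel, C., Parker, D. S. and Fagin, R. An equivalence between relational database dependencies and a fragment of propositional logic. *J. ACM* **28** (1981) 435–453.

[13] Studený, M. *Probabilistic Conditional Independence Structures.* Springer 2005.

[14] Studený, M. and Bouckaert, R. R. On chain graph models for description of conditional independence structures. *Ann. Statist.* **26** (1998) 1434–1495.

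[15] Verma, T. S. and Pearl, J. Causal networks: semantics and expressiveness. *Uncertainty in Artificial Intelligence 4*, 69–76. North-Holland 1990.

[16] Yeung, R. W. A new outlook on Shannon's information measures. *IEEE Trans. Inform. Theory* **37** (1991) 466–474.
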